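# A Transformational Characterization of Observational Equivalence for Linear Causal Models with Latent Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal models that disagree about interventions may generate the same distribution. Zhang and Spirtes (2005) showed that Markov equivalent directed maximal ancestral graphs are connected by single mark changes. We ask whether the transformation can be carried out on the causal models themselves, continuously, while the observed distribution stays fixed and faithful.

For linear Gaussian models with correlated errors it can. Two faithful models generate the same distribution if and only if they are connected by elementary moves, each adding a multiple of one structural equation to another. The faithful models for a distribution form a contractible finite union of affine spaces. Consequently every causal effect is either identified or takes every real value, and we give a complete graphical criterion for identifying total and joint effects from the equivalence class. For DAGs with explicit latent variables the answer is negative in general. There is a distribution on six variables with two such explanations for which every sequence of mark changes passes through a graph that cannot generate it.

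## 1 INTRODUCTION

Markov equivalent directed acyclic graphs (DAGs) are connected by covered edge reversals (Chickering 1995). Zhang and Spirtes (2005) extended this to directed maximal ancestral graphs (DMAGs), which represent DAGs with latent variables; see also Tian (2005). Their elementary step is a *mark change*, between $a\to b$ and $a\leftrightarrow b$. Such results reduce a claim about a whole equivalence class to a claim about one step.

Many quantities of interest, however, belong to a model and not to its graph. With latent variables, a DMAG and a distribution are compatible with infinitely many models, whose causal effects differ. It is therefore natural to ask whether one causal explanation of the data can be deformed into any other. For two variables, $a\to b$ can be turned into $a\leftrightarrow b$ by gradually trading direct effect for confounding. In general the answer is unclear. Even within one path diagram, the models generating a given covariance matrix can be several isolated points (Foygel et al. 2012).

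In this paper we show that the deformation always exists for faithful linear Gaussian models with correlated errors. It can be built from a number of elementary moves linear in the number of edges, and the space of all these models is contractible (Theorem 3). Three consequences follow.

- The *loyal equivalent graphs* that Zhang and Spirtes used in their proof correspond exactly to the least confounded models (Theorem 4).
- No causal effect is partially identified: its possible values are a single point or the whole line (Theorem 5).
- A graphical condition known as amenability decides which of these holds for total and joint effects (Theorem 5).

For DAGs with independent latent variables the deformation exists in two broad cases (Theorem 6), but not always (Theorem 7).

Earlier transformation rules for linear models relate diagrams that generate the same *set* of distributions. These include the replacement rule of Lee and Hershberger (1990) and, without confounding, the rotations of Ghassami et al. (2020). Closest to our moves is the work of van Ommen and Mooij (2017), who compare two diagrams through a non-identifiable diagram containing both. Passing to a simpler graph by regressing errors on other errors is an idea we take from Richardson and Spirtes (2002) and Shpitser et al. (2018). To our knowledge, the set of all faithful models for *one* distribution has not been described.

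For identification from a Markov equivalence class, complete criteria are known for covariate adjustment (Perković et al. 2018), for nonparametric models (Jaber et al. 2019), and for linear models without latent variables (Guo and Perković 2022). Malinsky and Spirtes (2017) list possible linear effects obtained by adjustment, and Bellot (2024) derives nonparametric bounds. Our criterion is complete for linear models with latent confounding, and it identifies effects that no nonparametric method can.

The rest of this section fixes notation. Section 2 proves the characterization, section 3 applies it, section 4 treats explicit latent variables, and section 5 states what is left open.

### 1.1 DIAGRAMS AND ANCESTRAL GRAPHS

A **diagram** on a finite set $V$ has directed and bi-directed edges and no directed cycle. A pair of vertices may carry one edge of each kind. We write $\mathrm{Pa}$, $\mathrm{Sp}$ and $\mathrm{An}$ for parents, spouses (neighbors along bi-directed edges) and ancestors. Each vertex is its own ancestor. A set $T$ is **ancestral** if $\mathrm{An}(T)=T$, and $\mathcal A[T]$ denotes the induced subgraph.

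A path is **m-connecting** given $Z$ if its non-colliders lie outside $Z$ and its colliders lie in $\mathrm{An}(Z)$. Two sets are **separated** by $Z$ if no such path joins them. Diagrams with the same separations are **Markov equivalent**. A **DMAG** is a diagram in which no vertex is an ancestor of one of its spouses and any two non-adjacent vertices are separated by some set.

**Definition 1 (family).** *A **district** of a diagram is a connected component of its bi-directed part. The **family** of a district $D$ is $D\cup\mathrm{Pa}(D)$. The **augmented graph** is the undirected graph joining any two vertices that lie in a common family.*

The following facts are standard. Part (a) is due to Richardson (2003) and part (b) to Richardson and Spirtes (2002). Part (c) is latent projection (Verma and Pearl 1990, Evans 2016).

**Proposition 1.** *Let $\mathcal A$ be a diagram.*

*(a) Disjoint sets $A,B$ are separated by $Z$ if and only if $Z$ separates them in the augmented graph of $\mathcal A[\mathrm{An}(A\cup B\cup Z)]$.*

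*(b) There is a unique DMAG, $\mathrm{mag}(\mathcal A)$, with the same separations and ancestor relation as $\mathcal A$.*

*(c) Form $\mathcal A/s$ by deleting the vertex $s$, adding $p\to c$ whenever $p\to s\to c$, and adding $w\leftrightarrow c$ whenever $w\ne c$ and $w\leftarrow s\to c$ or $w\leftrightarrow s\to c$. Its separations are those of $\mathcal A$ that do not involve $s$.*

### 1.2 FAITHFUL LINEAR MODELS

A **linear model** is a system
$$X_v=\sum_{u\ne v}\lambda_{vu}X_u+\varepsilon_v\qquad(v\in V),$$
where $\Lambda=(\lambda_{vu})$ has acyclic support and $\varepsilon$ is centered normal with positive definite covariance. Its diagram has $u\to v$ if $\lambda_{vu}\neq0$, and $u\leftrightarrow v$ if $\mathrm{Cov}(\varepsilon_u,\varepsilon_v)\ne0$. A model is **on** $\mathcal A$ if its diagram is contained in $\mathcal A$.

**Definition 2 (faithfulness).** *A linear model is **faithful** if the separations of its diagram are exactly the conditional independences of $X$.*

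Part (a) below is from Spirtes et al. (1998) and Koster (1999). Part (b) is from section 8 of Richardson and Spirtes (2002).

**Proposition 2.** *(a) In a model on $\mathcal A$, every separation of $\mathcal A$ is a conditional independence. For parameters outside a proper algebraic subset there are no other conditional independences.*

*(b) If a nonsingular centered normal distribution satisfies the separations of a DMAG $\mathcal G$, then regressing each variable on its parents gives a model on $\mathcal G$.*

Now fix a vector $X$ generated by some faithful model. Call a diagram **exact** if its separations are exactly the conditional independences of $X$. The exact DMAGs form a Markov equivalence class $\mathfrak C$. Let $e$ be their number of edges.

We regard centered random variables as vectors, with covariance as inner product. The orthogonal projection onto $\mathrm{span}\{X_t:t\in T\}$ is written $\pi_T$.

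Every acyclic $\Lambda$ defines a model for $X$, with errors $\varepsilon=(I-\Lambda)X$, and every model for this distribution arises so. We therefore identify a model with $\Lambda$, or with its errors, and write $\mathcal D(\Lambda)$ for its diagram. Our object is
$$\mathfrak X=\{\Lambda:\mathcal D(\Lambda)\text{ is exact}\}\subseteq\mathbb R^{V\times V}.$$

Two observations will be used throughout.

**(o1)** If $\mathcal B$ has every separation of $\mathfrak C$, then every model for $X$ on $\mathcal B$ lies in $\mathfrak X$. Indeed, deleting edges preserves separations, and Proposition 2(a) allows no additional ones.

**(o2)** If $T$ is ancestral in an exact diagram $\mathcal A$, then $u,v\in T$ share a family of $\mathcal A[T]$ if and only if $X_u,X_v$ are dependent given the rest of $T$. This is a case of Proposition 1(a).

For $\mathcal G\in\mathfrak C$, let $\Lambda_{\mathcal G}$ be the regression model of Proposition 2(b). It lies in $\mathfrak X$ by (o1). Adjacent variables are dependent given every set, so each directed edge of $\mathcal G$ has a nonzero coefficient. Hence $\mathrm{mag}(\mathcal D(\Lambda_{\mathcal G}))=\mathcal G$, and $\mathfrak C$ sits inside $\mathfrak X$ as a finite set of points.

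For example, let $X$ be faithful to $1\to2\to3$, and let $\beta_{vu}$ be the coefficient in the regression of $X_v$ on $X_u$. Then $\mathfrak X$ consists of the four lines in Table 1, and only consecutive lines meet. Each of the four mark changes in $\mathfrak C$ is a segment of one line.

| free coefficient | fixed coefficient | members of $\mathfrak C$ on the line |
|---|---|---|
| $\lambda_{21}$ | $\lambda_{32}=\beta_{32}$ | $1\to2\to3$ and $1\leftrightarrow2\to3$ |
| $\lambda_{12}$ | $\lambda_{32}=\beta_{32}$ | $1\leftrightarrow2\to3$ and $1\leftarrow2\to3$ |
| $\lambda_{32}$ | $\lambda_{12}=\beta_{12}$ | $1\leftarrow2\to3$ and $1\leftarrow2\leftrightarrow3$ |
| $\lambda_{23}$ | $\lambda_{12}=\beta_{12}$ | $1\leftarrow2\leftrightarrow3$ and $1\leftarrow2\leftarrow3$ |

Table 1: The faithful models of a three-variable chain. Unlisted coefficients are zero.

## 2 TRANSFORMATION BETWEEN EQUIVALENT MODELS

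Section 2.1 divides $\mathfrak X$ into affine pieces. Section 2.2 introduces the elementary move and says when it preserves faithfulness. Section 2.3 shows how the pieces fit together.

### 2.1 LOYAL EQUIVALENT GRAPHS AND FLATS

An edge is **invariant** if it occurs in every member of $\mathfrak C$. A member whose bi-directed edges are all invariant is a **loyal equivalent graph (LEG)**. We need the following from Zhang and Spirtes (2005; Proposition 2, Lemma 2, and Theorem 2 with its proof).

**Proposition 3.** *(a) For each $\mathcal G\in\mathfrak C$, some LEG contains all directed edges of $\mathcal G$.*

*(b) Any LEG can be turned into any other, through LEGs, by reversing once each edge on which they differ. Whenever $a\to b$ is reversed, $\mathrm{Pa}(b)=\mathrm{Pa}(a)\cup\{a\}$ and $\mathrm{Sp}(a)=\mathrm{Sp}(b)$.*

*(c) If an edge $a\to b$ of a member of $\mathfrak C$ satisfies these two equalities, then replacing it by $a\leftrightarrow b$ or by $a\leftarrow b$ gives a member of $\mathfrak C$.*

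Say that $\mathcal G\in\mathfrak C$ **covers** an exact diagram $\mathcal A$ if $\mathrm{An}_{\mathcal A}(v)\subseteq\mathrm{An}_{\mathcal G}(v)$ for all $v$. Every exact $\mathcal A$ is covered by $\mathrm{mag}(\mathcal A)$, and hence by some LEG.

**Definition 3 (closure).** *Let $\mathcal G$ cover $\mathcal A$. The **closure** of $\mathcal A$ under $\mathcal G$ has the directed edges of $\mathcal G$. It has $u\leftrightarrow v$ whenever $u\ne v$ lie in one district of $\mathcal A[\mathrm{An}_{\mathcal G}(\{u,v\})]$.*

In the rest of this subsection $\mathcal B$ is this closure, and $\mathrm{An}$ and $\mathrm{Pa}$ refer to $\mathcal G$, or equivalently to $\mathcal B$.

**Lemma 1.** *$\mathcal B$ is exact and contains both $\mathcal A$ and $\mathcal G$.*

**Proof:** If $u\to v$ is in $\mathcal A$, then $u$ and $v$ cannot be separated, so they are adjacent in $\mathcal G$. Since $u\in\mathrm{An}(v)$, the edge is $u\to v$. The bi-directed edges of $\mathcal A$ are in $\mathcal B$ by definition. So $\mathcal A\subseteq\mathcal B$, and every set ancestral in $\mathcal G$ is ancestral in $\mathcal A$.

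Let $u,v$ be adjacent in $\mathcal G$, and put $T=\mathrm{An}(\{u,v\})$. By (o2), both lie in the family of some district $D$ of $\mathcal A[T]$. A member of this family with no child in $T$ must lie in $D$ itself. If $u\leftrightarrow v$ is in $\mathcal G$, neither vertex has a child in $T$. So both lie in $D$, and $u\leftrightarrow v$ is in $\mathcal B$. This proves $\mathcal G\subseteq\mathcal B$. If instead $u\to v$ is in $\mathcal G$, then $v\in D$. So every parent of $v$ in $\mathcal G$ lies in the family of the district of $v$ in $\mathcal A[\mathrm{An}(v)]$.

Now let $T$ be any set ancestral in $\mathcal G$. By Definition 3, $\mathcal B[T]$ and $\mathcal A[T]$ have the same districts. By the preceding paragraph they have the same families. By (o2), their augmented graph is that of $\mathcal G[T]$. Since $\mathcal B$ and $\mathcal G$ have the same ancestor relation, Proposition 1(a) shows that they are Markov equivalent. $\square$

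Write $u\prec v$ if $\mathcal B$ contains both $u\to v$ and $u\leftrightarrow v$. This relation has three properties.

**(c1)** *If $u\prec v$, then $\mathrm{Pa}(u)\subseteq\mathrm{Pa}(v)$.* A parent of $u$ shares a family with $v$ in every ancestral subgraph of $\mathcal B$ containing $v$. So it cannot be separated from $v$ and is adjacent to $v$ in $\mathcal G$. Being an ancestor of $v$, it is a parent.

**(c2)** *The district of $v$ in $\mathcal B[\mathrm{An}(v)]$ is $\{u:u\preceq v\}$.* Every member other than $v$ is a spouse of $v$ in $\mathcal B$ by Definition 3. Hence it is adjacent to $v$ in $\mathcal G$, and so is a parent. The reverse inclusion is clear.

**(c3)** *The relation $\prec$ is transitive.* This follows from (c2).

**Lemma 2.** *Let $\eta$ be the errors of $\Lambda_{\mathcal G}$. The models for $X$ on $\mathcal B$ are exactly those whose errors satisfy*
$$\varepsilon_v\in\eta_v+\mathrm{span}\{\eta_u:u\prec v\}\qquad\text{for all }v.\tag{1}$$
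*Every choice of errors in (1) defines a model. These models form an affine subspace of $\mathbb R^{V\times V}$ contained in $\mathfrak X$, which we call the **flat** of $\mathcal B$.*

**Proof:** Take a model on $\mathcal B$, and put $T=\mathrm{An}(v)\setminus\{v\}$. Since $T$ is ancestral, the three collections $(X_u)$, $(\eta_u)$ and $(\varepsilon_u)$ with $u\in T$ span the same space. This space contains $\varepsilon_v-\eta_v$. It is orthogonal to $\eta_v$, because no ancestor of $v$ is its spouse in $\mathcal G$. Hence $\varepsilon_v-\eta_v=\pi_T\varepsilon_v$.

By (c2), the errors $\varepsilon_u$ with $u\preceq v$ are orthogonal to the remaining errors indexed by $T$. So $\pi_T\varepsilon_v\in\mathrm{span}\{\varepsilon_u:u\prec v\}$. Induction along a topological order, with (c3), gives (1).

Conversely, assume (1). By (c1), $\varepsilon_v$ equals $X_v$ minus a combination of its parents, so we have a model whose directed edges are in $\mathcal B$. Suppose $\mathrm{Cov}(\varepsilon_u,\varepsilon_v)\neq0$ with $u\ne v$. Then some $u'\preceq u$ and $v'\preceq v$ are equal or are spouses in $\mathcal G$. So $u$ and $v$ lie in one district of $\mathcal B[\mathrm{An}(\{u,v\})]$. These districts are those of $\mathcal A[\mathrm{An}(\{u,v\})]$, so $u\leftrightarrow v$ is in $\mathcal B$. Membership in $\mathfrak X$ follows from (o1). $\square$

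### 2.2 LEGITIMATE SHEAR

**Definition 4 (shear).** *Let $a\ne b$. A **shear** of $b$ by $a$ replaces $\varepsilon_b$ by $\varepsilon_b+t\varepsilon_a$ for some real $t$, and leaves the other errors unchanged. It is **legitimate** at $\Lambda\in\mathfrak X$ if the result is a faithful model for every $t$.*

A shear adds $t$ times the equation of $a$ to the equation of $b$. It lowers $\lambda_{ba}$ by $t$ and raises $\mathrm{Cov}(\varepsilon_a,\varepsilon_b)$ by $t\,\mathrm{Var}(\varepsilon_a)$. It does not change $X$. The inverse of a legitimate shear is legitimate, since it moves along the same line.

**Lemma 3.** *The shear of $b$ by $a$ is legitimate at $\Lambda\in\mathfrak X$ if and only if adding $a\to b$ and $a\leftrightarrow b$ to $\mathcal D(\Lambda)$ gives an exact diagram. In particular, if $a\prec b$ in a closure, the shear is legitimate throughout its flat and stays in that flat.*

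**Proof:** The last statement follows from (1) and (c3). If the enlarged diagram $\mathcal A$ is exact, take its closure under $\mathrm{mag}(\mathcal A)$. Then $a\prec b$ and $\Lambda$ lies in the flat, so the shear is legitimate.

Conversely, let the shear be legitimate. The coefficients and the covariances of distinct errors are affine in $t$, and neither $\lambda_{ba}$ nor $\mathrm{Cov}(\varepsilon_a,\varepsilon_b)$ is constant. So for all but finitely many $t$, the diagram of the sheared model contains the enlarged graph. That graph lies between two exact diagrams, so it is an exact diagram. $\square$

### 2.3 THE MAIN RESULT

Two intermediate theorems prepare the main one. The first joins an arbitrary model to a point of $\mathfrak C$. The second settles the topology when the independences do not force any confounding.

**Theorem 1.** *$\mathfrak X$ is the union of the finitely many flats. If $\Lambda\in\mathfrak X$ and $\mathcal G$ covers $\mathcal D(\Lambda)$, then the segment from $\Lambda$ to $\Lambda_{\mathcal G}$ lies in $\mathfrak X$, and at most $e$ legitimate shears take $\Lambda$ to $\Lambda_{\mathcal G}$.*

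**Proof:** By Lemmas 1 and 2, both models lie in the flat of the closure of $\mathcal D(\Lambda)$ under $\mathcal G$. This gives the first two claims. For the third, treat the vertices in topological order. When $v$ is reached, $\varepsilon_u=\eta_u$ for all $u\prec v$. By (1), one shear of $v$ by each such $u$ makes $\varepsilon_v=\eta_v$. There are at most $e$ pairs $u\prec v$. $\square$

Theorem 1 explains what a mark change does to a model. Suppose $\mathcal G,\mathcal G'\in\mathfrak C$ differ only in that $a\to b$ becomes $a\leftrightarrow b$. Then $\mathcal G$ covers $\mathcal G'$, so the segment from $\Lambda_{\mathcal G}$ to $\Lambda_{\mathcal G'}$ consists of faithful models. Along it only the equation of $b$ changes, and the direct effect of $a$ shrinks to zero.

The second theorem removes one vertex at a time, using the following lemma.

**Lemma 4.** *Let $s$ be a childless vertex of a DAG $\mathcal H$, and put $N=\mathrm{Pa}_{\mathcal H}(s)$. A diagram $\mathcal A$ has every separation of $\mathcal H$ if and only if*

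*(s1) $\mathcal A/s$ has every separation of $\mathcal H/s$; and*

*(s2) every family of $\mathcal A$ containing $s$ lies in $N\cup\{s\}$.*

*These conditions are preserved by each of the following enlargements of $\mathcal A$.*

*(i) For each child $c$ of $s$, add $p\to c$ for all parents $p$ of $s$. Also add $w\leftrightarrow c$ for all $w\neq c$ among $s$, its spouses and its children.*

*(ii) If $s$ is childless in $\mathcal A$, add $p\to s$ for all $p\in N$. Also add $w\leftrightarrow s$ for all other $w$ in the district of $s$.*

**Proof:** By Proposition 1(a), condition (s2) says that $N$ separates $s$ from the remaining vertices. With Proposition 1(c), this gives necessity. For sufficiency, take a normal distribution whose independences are exactly the separations of $\mathcal A$. By (s1), its margin on $V\setminus\{s\}$ factorizes according to $\mathcal H/s$. By (s2), the whole distribution factorizes according to $\mathcal H$. So every separation of $\mathcal H$ is a separation of $\mathcal A$.

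Neither enlargement creates a directed cycle or changes $\mathcal A/s$. The families containing $s$ are those of the districts of $s$ and of its children. Enlargement (i) merges these families into their union. Enlargement (ii) adds only members of $N$ to the one such family. So (s2) is preserved. $\square$

**Theorem 2.** *If $\mathfrak C$ contains a DAG, then $\mathfrak X$ is contractible.*

**Proof:** We use induction on $|V|$, the case of one vertex being trivial. Let $\mathcal H\in\mathfrak C$ be a DAG, and take $s$ and $N$ as in Lemma 4. Put $W=V\setminus\{s\}$. We deform $\mathfrak X$ in two stages, each polynomial in $\Lambda$ and $t\in[0,1]$.

First, replace $\varepsilon_c$ by $\varepsilon_c+t\lambda_{cs}\varepsilon_s$ for every $c\neq s$. The result is a model on enlargement (i) of $\mathcal D(\Lambda)$, so it is faithful by (o1). At $t=1$ the vertex $s$ has no children.

Second, starting from such a model, replace $\varepsilon_s$ by $\varepsilon_s-t\pi_W\varepsilon_s$. The errors $\varepsilon_w$ with $w\in W$ span the same space as the $X_w$. Different districts have orthogonal errors, so $\pi_W\varepsilon_s$ is a combination of the other errors in the district of $s$. By (s2), the result is a model on enlargement (ii), and so it is faithful. At $t=1$ we have $\varepsilon_s=X_s-\pi_WX_s=X_s-\pi_NX_s$.

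Let $\mathfrak X'$ be the set of faithful models in which $s$ is childless and has this error. By Proposition 1(c), deleting the equation of $s$ from such a model gives a faithful model for $X_W$. By Lemma 4 and (o1), every faithful model for $X_W$ arises so. Thus $\mathfrak X'$ is homeomorphic to the space of faithful models for $X_W$, which is contractible by induction. The identity of $\mathfrak X$ is homotopic to a map into $\mathfrak X'$, and hence to a constant map. $\square$

We can now prove the characterization.

**Theorem 3.** *Two faithful linear models generate the same distribution if and only if one can be transformed into the other by a sequence of legitimate shears. Moreover,*

1. *at most $4e$ shears are needed;*
2. *the set $\mathfrak X$ of all faithful models for the distribution is a contractible finite union of affine spaces.*

**Proof:** Shears do not change $X$, which gives the "if" part. Conversely, let $\Lambda,\Lambda'\in\mathfrak X$, and choose LEGs covering their diagrams. By Theorem 1, each model is within $e$ shears of the regression model of its LEG. By Proposition 3(b), it remains to realize a reversal between LEGs by two shears.

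Let $\mathcal H'$ arise from $\mathcal H$ by reversing $a\to b$, and let $\mathcal G\in\mathfrak C$ be the intermediate graph with $a\leftrightarrow b$. Let $Y_a,Y_b$ be the residuals of $X_a,X_b$ on $\mathrm{Pa}_{\mathcal H}(a)$. In $\Lambda_{\mathcal H}$, $\Lambda_{\mathcal G}$ and $\Lambda_{\mathcal H'}$, the errors of $(a,b)$ are respectively
$$(Y_a,\;Y_b-\gamma Y_a),\qquad(Y_a,\;Y_b),\qquad(Y_a-\gamma'Y_b,\;Y_b),\tag{2}$$
where $\gamma,\gamma'$ are regression coefficients. All other errors agree. The first step is a shear of $b$ by $a$. It is legitimate by Lemma 3, since $a\prec b$ in the closure of $\mathcal G$ under $\mathcal H$. The second step is symmetric. The total is at most $e+2e+e$ shears.

For contractibility we reduce to Theorem 2 in three steps.

*Step 1: blocks.* All LEGs have the same bi-directed edges. Call an edge *loose* if two LEGs direct it differently. Call the connected components formed by the loose edges *blocks*, allowing single vertices. Edges between different blocks are the same in all LEGs.

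Each loose edge is reversed at some step in Proposition 3(b). So its endpoints have the same spouses, and the same parents outside their block. Consequently all vertices of a block $K$ have the same spouses and the same set $Q_K$ of parents outside $K$.

No bi-directed edge lies inside a block, since its endpoint would be its own spouse. Nor do the blocks form a directed cycle. If they did, choosing in each block a parent of the next would give a directed cycle in a LEG.

*Step 2: a homotopy.* For each block $K$ and each $v\in K$, replace $\varepsilon_v$ by $\varepsilon_v-t\pi_{Q_K}\varepsilon_v$. This is continuous in $\Lambda$ and $t$. To see that it stays in $\mathfrak X$, fix $\Lambda$ and take the closure of $\mathcal D(\Lambda)$ under a LEG that covers it. Let $u\preceq v$.

- If $u\in K$, then $Q_K\subseteq\mathrm{Pa}(u)$, so $\pi_{Q_K}\eta_u=0$.
- If $u\notin K$, then $u\in Q_K$. By (c1) and acyclicity, $\mathrm{Pa}(u)\subseteq Q_K$. So $\pi_{Q_K}\eta_u=\eta_u$.

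Thus (1) is preserved. At $t=1$, each $\varepsilon_v$ with $v\in K$ is a combination of the variables in $K\cup Q_K$ and is orthogonal to those in $Q_K$. Put $R_v=X_v-\pi_{Q_K}X_v$. Then
$$\varepsilon_K=(I-\Lambda_{KK})R_K\qquad\text{for every block }K.\tag{3}$$
Let $\mathfrak Y$ be the set of faithful models satisfying (3). It suffices to show that $\mathfrak Y$ is contractible.

*Step 3: $\mathfrak Y$ is a product.* Let $\Lambda\in\mathfrak Y$. Then $\Lambda_{KK}$ is a model for $R_K$, with diagram $\mathcal D(\Lambda)[K]$. An independence of $R_x,R_y$ given $R_Z$ within $K$ is an independence of $X_x,X_y$ given $X_{Z\cup Q_K}$. It is therefore a separation in $\mathcal D(\Lambda)$, and hence a separation by $Z$ in the induced subgraph. So $\Lambda_{KK}$ belongs to the space $\mathfrak X_K$ of faithful models for $R_K$.

Fix a LEG $\mathcal H$. Since $\Lambda_{\mathcal H}\in\mathfrak Y$, the DAG $\mathcal H[K]$ is exact for $R_K$. By Theorem 2, $\mathfrak X_K$ is contractible.

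Conversely, choose any $\Lambda_{KK}\in\mathfrak X_K$ for each block, and define errors by (3). Form $\mathcal E$ from $\mathcal H$ by replacing each $\mathcal H[K]$ with the diagram of $\Lambda_{KK}$. It is acyclic by Step 1. The errors $\varepsilon_K$ span the same space as the errors of $K$ in $\Lambda_{\mathcal H}$. Between two blocks, either all pairs are spouses or none is. Hence our model is on $\mathcal E$.

We claim that $\mathcal E$ has every separation of $\mathcal H$. Let $X'$ be generated by a model on $\mathcal E$ whose independences are exactly the separations of $\mathcal E$. Solving the equations of a block gives $X'_K=B_KX'_{Q_K}+R'_K$, where $R'_K$ is generated by a model on $\mathcal E[K]$. Since $\mathcal E[K]$ is Markov equivalent to $\mathcal H[K]$, we can write $R'_K=\Gamma_KR'_K+\eta'_K$ as a model on $\mathcal H[K]$. Then
$$X'_K=\Gamma_KX'_K+(I-\Gamma_K)B_KX'_{Q_K}+\eta'_K.$$
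Here $\eta'_K$ spans the same space as the original errors of $K$, so these equations form a model on $\mathcal H$. Thus $X'$ satisfies every separation of $\mathcal H$, which proves the claim.

By (o1), the assembled model is faithful. So $\mathfrak Y$ is homeomorphic to $\prod_K\mathfrak X_K$, which is contractible. $\square$

The bound $4e$ is optimal up to a constant factor. If the members of $\mathfrak C$ are complete, then $\mathfrak X$ has dimension $e$, whereas $k$ shears from a fixed model reach a set of dimension at most $k$.

## 3 CONFOUNDING AND CAUSAL EFFECTS

### 3.1 THE LEAST CONFOUNDED MODELS

A natural measure of confounding is
$$c(\Lambda)=-\log\det\mathrm{Corr}(\varepsilon)=\sum_v\log\mathrm{Var}(\varepsilon_v)-\log\det\mathrm{Cov}(X).$$
The two expressions agree because $\det(I-\Lambda)=1$. This quantity is nonnegative, and vanishes exactly when the errors are independent. LEGs have the fewest bi-directed edges in their class. They are also extremal in this quantitative sense, among all faithful models.

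**Theorem 4.** *The local minima of $c$ on $\mathfrak X$ are exactly the models $\Lambda_{\mathcal H}$ with $\mathcal H$ a LEG. All of them are global minima.*

**Proof:** Let a LEG $\mathcal H$ cover $\mathcal D(\Lambda)$, and let $\eta$ be the errors of $\Lambda_{\mathcal H}$. We saw in Lemma 2 that $\varepsilon_v-\eta_v$ is orthogonal to $\eta_v$. Along the segment from $\Lambda$ to $\Lambda_{\mathcal H}$, the error of $v$ therefore has variance
$$\mathrm{Var}(\eta_v)+(1-t)^2\,\mathrm{Var}(\varepsilon_v-\eta_v).$$
So $c$ strictly decreases unless $\Lambda=\Lambda_{\mathcal H}$. It remains to see that all LEGs give the same value. In both the first and the last pair in (2), the product of the variances is $\det\mathrm{Cov}\big((Y_a,Y_b)\big)$. Now apply Proposition 3(b). $\square$

### 3.2 IDENTIFICATION

The **weight** of a directed path is the product of its coefficients. An **effect** is a fixed linear combination of path weights. This includes direct, indirect, total and path-specific effects, and their contrasts. An effect is **identified** if it is constant on $\mathfrak X$.

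Let $S\subseteq V$ and $y\notin S$. A directed path from $S$ to $y$ is **proper** if only its first vertex is in $S$. For $x\in S$, let $\tau_x$ be the total weight of the proper paths from $x$ to $y$. The vector $(\tau_x)_{x\in S}$ is the effect on $X_y$ of a joint intervention on $S$.

An edge $a\to b$ of a DMAG is **visible** if some vertex not adjacent to $b$ is joined to $a$ by a path into $a$ whose inner vertices, if any, are colliders and parents of $b$. We use only the following consequence of Lemmas 9 and 10 in Zhang (2008).

**Proposition 4.** *An edge $a\to b$ of a DMAG $\mathcal G$ is invisible if and only if some diagram $\mathcal A$ with $\mathrm{mag}(\mathcal A)=\mathcal G$ contains $a\leftrightarrow b$.*

**Definition 5 (amenability).** *$\mathfrak C$ is **amenable** for $(S,y)$ if, in every member, every proper directed path from $S$ to $y$ begins with a visible edge.*

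Van der Zander et al. (2014) introduced this condition for a single graph. Perković et al. (2018) show how to read it off the partial ancestral graph of a class. It is necessary for covariate adjustment, but not sufficient.

**Theorem 5.** *(a) Every effect is either identified or takes every real value on $\mathfrak X$.*

*(b) If $\mathfrak C$ is amenable for $(S,y)$, then each $\tau_x$ is identified. It equals $\tau_x(\Lambda_{\mathcal G})$ for any $\mathcal G\in\mathfrak C$.*

*(c) Otherwise there is an $x\in S$ such that, for almost every normal distribution with class $\mathfrak C$, the effect $\tau_x$ takes every real value on $\mathfrak X$.*

**Proof:** (a) A path uses at most one coefficient from each row of $\Lambda$, and a shear changes one row affinely. So an effect is affine along the line of any legitimate shear. If it is not constant on $\mathfrak X$, then by Theorem 3 it is not constant on one of these lines.

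(b) By Theorem 3, it suffices to consider one legitimate shear of $b$ by $a$. The value $\tau_x$ is the $y$-coordinate of the unique solution $z$ of
$$z_x=1,\qquad z_v=0\ \ (v\in S\setminus\{x\}),\qquad((I-\Lambda)z)_v=0\ \ (v\notin S).$$
If $b\in S$, this system does not change. If $a,b\notin S$, the shear is a row operation on the system, so the solution does not change.

Finally, let $a\in S$ and $b\notin S$. Let $\mathcal A$ be the diagram at a generic point of the line. It is exact, contains the diagrams at all points of the line, and contains $a\to b$ and $a\leftrightarrow b$. By Proposition 4, $a\to b$ is invisible in $\mathrm{mag}(\mathcal A)$. Every directed edge of $\mathcal A$ is in $\mathrm{mag}(\mathcal A)$. So amenability implies that $b\ne y$ and that $\mathcal A$ has no directed path from $b$ to $y$ avoiding $S$. Hence no path contributing to $\tau_x$ enters $b$, and $\tau_x$ is unchanged.

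(c) Take $\mathcal G\in\mathfrak C$ with a proper path to $y$ whose first edge $x\to b$ is invisible. Let $\mathcal A$ be given by Proposition 4. Then $x\prec b$ in the closure of $\mathcal A$ under $\mathcal G$, so the shear of $b$ by $x$ is legitimate at $\Lambda_{\mathcal G}$.

This shear lowers $\lambda_{bx}$ by $t$. The other coefficients it changes belong to edges out of parents of $x$, and these lie on no directed path from $x$. So $\tau_x$ changes by $-t\sigma$, where $\sigma$ is the total weight of the directed paths from $b$ to $y$ avoiding $S$ (with $\sigma=1$ if $b=y$). This is a nonzero polynomial in the free coefficients of $\mathcal G$, so it vanishes only on a null set of parameters. $\square$

For example, take the DMAG with edges
$$i\to x\to z\to y,\qquad x\leftrightarrow w\leftrightarrow z,\qquad w\to y.$$
Every equivalent DMAG has the unshielded collider $\langle i,x,w\rangle$. So the only possible edge out of $x$ is $x\to z$, and $i$ makes it visible. By Theorem 5, all faithful linear models agree on the effect of $x$ on $y$. Nonparametrically this effect is not identified even when the diagram is known, since $\{x,w,z\}$ and $\{w,z\}$ form a hedge (Shpitser and Pearl 2006).

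## 4 DAGS WITH EXPLICIT LATENT VARIABLES

A **latent DAG model** has real variables $X_v=f_v(X_{\mathrm{Pa}(v)},U_{L(v)})$, with an acyclic parent relation. The latent variables $U_l$ are independent, and the $f_v$ are arbitrary measurable functions. We say that $U_l$ **feeds** $v$ if $l\in L(v)$. The diagram of the model has the given parent sets, and has $u\leftrightarrow v$ whenever some latent variable feeds both. Any DAG with latent variables can be put in this form by substituting the equations of its latent vertices.

**Definition 6 (explanation).** *An **explanation** of a distribution $P$ is a latent DAG model that generates $P$ and whose diagram has exactly the independences of $P$ as its separations.*

Correlated errors cannot always be produced by independent latent variables without enlarging the diagram (Drton and Yu 2010). So our question must be asked again for explanations.

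### 4.1 TWO POSITIVE CASES

**Theorem 6.** *(a) If the invariant bi-directed edges of $\mathfrak C$ form a chordal graph, then every $\Lambda\in\mathfrak X$ is the coefficient matrix of a linear Gaussian explanation. Theorems 3 to 5 then hold for the coefficient matrices of such explanations.*

*(b) Let $P$ be any distribution, normal or not, whose independences are exactly those of a DAG. Any two explanations of $P$ are joined by a path of explanations along which all interventional distributions vary continuously in total variation. In particular, the possible values of each interventional probability form an interval.*

**Proof:** (a) Let $\mathcal B$ be the closure of $\mathcal D(\Lambda)$ under a LEG $\mathcal H$. The covariance of the errors $\eta$ of $\Lambda_{\mathcal H}$ is supported on a chordal graph. So $\eta=\sum_l g_lU_l$, with independent standard normal $U_l$ and vectors $g_l$ supported on cliques of that graph (Drton and Yu 2010, Corollary 3.2).

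By (1), $U_l$ enters $\varepsilon_v$ only if the support of $g_l$ contains some $u\preceq v$. As in the proof of Lemma 2, any two such vertices $v$ are spouses in $\mathcal B$. So the diagram of the resulting latent DAG model lies between $\mathcal D(\Lambda)$ and $\mathcal B$, and is exact. Conversely, the coefficient matrix of any linear Gaussian explanation is in $\mathfrak X$ by (o1).

(b) Fix such a DAG $\mathcal H$, and take $s$ and $N$ as in Lemma 4. We imitate the two stages of Theorem 2.

First, each child of $s$ tosses a private coin. With probability $t$ it ignores $X_s$ and instead evaluates $f_s$ on the arguments of $s$. No observed value changes, and the diagram is enlargement (i). At $t=1$ we delete the edges out of $s$.

Second, with probability $t$ we draw $X_s$ afresh from $P(\cdot\mid X_N)$. This preserves $P$, since $X_s$ is independent of the remaining variables given $X_N$. The diagram is contained in enlargement (ii). At $t=1$ we delete the links from the old latent variables to $s$.

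All these models generate $P$, and by Lemma 4 their diagrams have every separation of $\mathcal H$. So they are explanations. The remaining equations now form an explanation of the margin on $V\setminus\{s\}$, and by Lemma 4 any explanation of that margin may replace them. By induction, every explanation is joined to the Bayesian network on $\mathcal H$. In each stage an interventional distribution is a finite mixture with weights polynomial in $t$, which gives continuity. $\square$

### 4.2 A COUNTEREXAMPLE

**Theorem 7.** *There is a normal distribution on six variables, with two linear Gaussian explanations, such that:*

1. *every sequence of single mark changes within $\mathfrak C$ between their DMAGs passes through a graph that is not the DMAG of any explanation, linear or not;*
2. *for some $\beta\neq0$, every explanation has either $E[X_3\mid do(X_2=x)]=0$ or $E[X_3\mid do(X_2=x)]=\beta x$ for almost all $x$, and both cases occur.*

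The proof uses a sign change, as Drton and Yu (2010) do for chordless cycles. To handle nonlinear models we decompose variables by successive conditioning on the latent variables, as in Kela et al. (2020).

**Proof:** *The class.* Start with $1\to2\to3\to4$, and add $5\leftrightarrow i\leftrightarrow6$ for $i=1,\dots,4$. This is a DMAG. Let $\mathfrak C$ be its class.

Both marks of each added edge belong to unshielded colliders, so these edges are invariant. The chain $1,2,3,4$ has no collider in any member. So its edges point away from a source, which is either one vertex or one bi-directed edge. Indexing by the source gives seven graphs,
$$\mathcal G_1,\ \mathcal G_{12},\ \mathcal G_2,\ \mathcal G_{23},\ \mathcal G_3,\ \mathcal G_{34},\ \mathcal G_4 .$$
All belong to $\mathfrak C$ by Proposition 3(c), and only consecutive ones differ in a single mark. So every route from $\mathcal G_{12}$ to $\mathcal G_{34}$ passes through $\mathcal G_{23}$.

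In any diagram Markov equivalent to these, 5 and 6 have no parents or children, and vertices non-adjacent in $\mathfrak C$ are non-adjacent. Consecutive chain vertices are adjacent, since otherwise the empty set would separate them. No choice of edges along the chain forms a collider at 2 or 3.

*Three numbers.* Let $X$ be generated by a linear model on $\mathcal G_1$, and fix a chain edge $ij$. Split $\mathrm{span}(X_1,\dots,X_4)$ into orthogonal subspaces $E_0,E_1,E_2$. Here $E_0=\mathrm{span}(X_i,X_j)$. The lines $E_1,E_2$ are spanned by the residuals of the other two chain variables on their parents in $\mathcal G_{ij}$. Let $y_m$ and $z_m$ be the projections of $X_5$ and $X_6$ onto $E_m$. Put
$$\kappa_m=\mathrm{Cov}(y_m,z_m),\qquad k_{ij}=|\kappa_0|+|\kappa_1|+|\kappa_2|.$$
Choose signs $\sigma_m=\pm1$ with $\sigma_m\kappa_m=|\kappa_m|$. Let $r_5,r_6$ be the residual variances of $X_5,X_6$ given $X_1,\dots,X_4$.

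*Claim A. If $k_{ij}\le\min(r_5,r_6)$, a linear Gaussian latent DAG model with diagram $\mathcal G_{ij}$ generates $X$.*

Keep $X_1,\dots,X_4$, take new independent standard normals $N_0,N_1,N_2$, and set
$$Y_m=y_m+\sqrt{|\kappa_m|}\,N_m,\qquad Z_m=z_m-\sigma_m\sqrt{|\kappa_m|}\,N_m.$$
These six variables are independent. Redefine $X_5$ as $\sum_mY_m$ plus private noise of variance $r_5-k_{ij}$. Redefine $X_6$ likewise from the $Z_m$. Their variances and their covariances with the chain are as before, and they are uncorrelated, as before. So the joint distribution is unchanged.

Regress a basis of $E_m$ on $(Y_m,Z_m)$, and let $W_m$ be the residual vector. All the $Y_m$, $Z_m$ and $W_m$ are independent. Let $Y_m,Z_m,W_m$ feed the chain vertices belonging to $E_m$. Let $Y_m$ also feed 5, and $Z_m$ also feed 6. This gives the required model.

*Claim B. If the diagram of some explanation of $X$ is Markov equivalent to $\mathcal G_1$ and contains $2\leftrightarrow3$, then $2k_{23}\le r_5+r_6$.*

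Since the chain has no collider, the only edge between 1 and 2 is $2\to1$. Likewise the only edge between 3 and 4 is $3\to4$. So the latent variables feeding $\{2,3\}$, those feeding 1 and those feeding 4 form three disjoint sets. Let $\mathcal F_0$ be the $\sigma$-field generated by the first set, and $\mathcal F_1$ the one generated by the first two. Define the orthogonal projections
$$\Delta_0=E[\,\cdot\mid\mathcal F_0],\qquad\Delta_1=E[\,\cdot\mid\mathcal F_1]-\Delta_0,\qquad\Delta_2=\mathrm{id}-E[\,\cdot\mid\mathcal F_1].$$

The variables $X_2,X_3$ are $\mathcal F_0$-measurable. Also $E[X_1\mid\mathcal F_0]$ is a function of $X_2$, so it equals $E[X_1\mid X_2]$, which is linear by normality. Similarly $E[X_4\mid\mathcal F_1]=E[X_4\mid X_3]$. Take $E_1$ to belong to vertex 1 and $E_2$ to vertex 4. Then each $E_m$ lies in the range of $\Delta_m$.

Put $Z=\sum_m\sigma_m\Delta_mX_6$. It has the same variance as $X_6$, and its projection onto $E_m$ is $\sigma_mz_m$. Because the latent variables are independent, $Z$ is a function only of those feeding 6. None of these feeds 5, so $Z$ is independent of $X_5$. Bessel's inequality gives
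$$\mathrm{Var}X_5+\mathrm{Var}X_6=\mathrm{Var}(X_5+Z)\ \ge\ \sum_m\mathrm{Var}(y_m+\sigma_mz_m)=(\mathrm{Var}X_5-r_5)+(\mathrm{Var}X_6-r_6)+2k_{23}.$$
This proves the claim.

*The distribution.* Take the covariance matrix
$$\begin{pmatrix}1&0&0&0&1&-1\\0&1&\tfrac13&0&1&1\\0&\tfrac13&1&0&1&1\\0&0&0&1&1&-1\\1&1&1&1&6&0\\-1&1&1&-1&0&6\end{pmatrix}.$$
Given the chain, $X_5$ and $X_6$ have variances $r_5=r_6=5/2$ and covariance $1/2$. So the matrix is positive definite. The first four variables form a Markov chain and $X_5,X_6$ are independent, so it is generated by a model on $\mathcal G_1$.

For the edge $12$, the numbers $\kappa_m$ are $0,\frac12,-1$, and the same holds for $34$ by symmetry. For the edge $23$ they are $\frac32,-1,-1$. Hence
$$k_{12}=k_{34}=\tfrac32\ <\ r_5=r_6=\tfrac52\ <\ k_{23}=\tfrac72 .$$
By Proposition 2(a), a small perturbation of the parameters makes $\mathcal G_1$ exact while keeping $k_{12},k_{34}<r_5,r_6<k_{23}$.

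By Claim A, $\mathcal G_{12}$ and $\mathcal G_{34}$ are diagrams of linear Gaussian explanations. By Claim B, no explanation has $2\leftrightarrow3$. So every explanation has a directed edge between 2 and 3, and none has DMAG $\mathcal G_{23}$. This proves part 1.

If that edge is $2\leftarrow3$, then 2 is not an ancestor of 3, and the effect is zero. If it is $2\to3$, then $X_3$ is a function of $X_2$ and of latent variables that feed neither 1 nor 2. These are independent of $X_2$. So $E[X_3\mid do(X_2=x)]=E[X_3\mid X_2=x]=\beta x$ for almost all $x$, with $\beta$ close to $1/3$. The explanations on $\mathcal G_{34}$ and $\mathcal G_{12}$ realize the two cases. $\square$

## 5 CONCLUSION

For linear Gaussian models with correlated errors, the transformational characterization of Zhang and Spirtes extends from graphs to models. The members of an equivalence class are points of a contractible union of affine spaces, mark changes are segments in it, and LEGs are its least confounded points. To show that a causal quantity is identified, it is enough to check that one row operation cannot change it.

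Theorem 7 shows that the way confounding is represented matters. For the distribution constructed there, DAGs with latent variables allow exactly two values for the effect of $X_2$ on $X_3$. By Theorem 5, models with correlated errors allow every real value.

Several questions remain. We have not characterized the classes for which explanations by latent DAGs are always connected, as Theorem 6 gives only sufficient conditions. We do not know the best constant in the bound $4e$. Our arguments also assume acyclicity and the absence of selection variables.
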